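\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Deriving the Joint Distribution of the Whole Periodogram\\
for Sequences with a Gaussian Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The variance of the discrete Fourier transform test has been derived from the
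hypothesis that the periodogram is uniform on the simplex given by Parseval's
theorem. We study this hypothesis in total variation, for all ordinates at once and
without rounding them. The input is i.i.d.\ of the form
$\sqrt\alpha\,x+\sqrt{1-\alpha}\,g$, with $x$ bounded, $g$ Gaussian and
$0<\alpha<1$. For complex, rotation invariant $x$ we find a sharp threshold
$\alpha_c$, given by a scalar formula. The distance of the normalized periodogram
from the uniform law tends to $0$ below it and to $1$ above it. For $x$ uniform on
the unit circle, $\alpha_c=1$, so any fixed amount of noise suffices. For real
symmetric $x$, including random bits, we prove convergence when $\alpha$ is
sufficiently small. Bits without noise are not covered.
\end{abstract}

\section{Introduction}
Statistical tests are the usual first check on a random number generator, and a test
is only as reliable as the null distribution assigned to its statistic. The discrete
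Fourier transform test (DFTT) of NIST SP800-22 \cite{NIST} shows how hard this
distribution can be to find. In outline, the test is as follows.
\begin{enumerate}
\item Write the $n$ input bits as signs and take their Fourier transform.
\item Count the moduli, in the first half of the spectrum, that lie below a threshold.
\item Compare the count $N_1$ with a normal distribution.
\end{enumerate}
The moduli were first treated as independent, which gives the wrong variance
\cite{KUH,Hamano}. Following a qualitative explanation by Yamamoto and Kaneko,
Iwasaki \cite[Assumption 3.1]{Iwasaki} supposed that Parseval's theorem is the only
source of dependence, so that the squared moduli are uniform on a simplex. The
resulting variance agrees closely with simulation. He observed that the hypothesis
cannot hold exactly, and left open the sense in which it approximates the truth.

For non-Gaussian input, the published theorems known to us concern particular
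statistics of the periodogram, such as its empirical distribution \cite{FL,KM,FS} and
its extremes \cite{DM}, or a fixed number of ordinates \cite{CN}. The whole vector is
a different matter. It carries half of the coordinates of the input, and it may even
determine the input \cite{EE}. At the exponential scale, the replica method gives
predictions for related models \cite{MPR,Kab,TCVS}. Such predictions have been proved
for Gaussian matrices \cite{RP}, and Fourier-type matrices are known to behave like
Haar matrices under iterative algorithms \cite{DLS,GJKP}. However, an estimate at the
exponential scale allows an error $o(n)$ in the relative entropy, and gives no
approximation in total variation.

In this paper, we prove total variation convergence of the entire normalized
periodogram to the simplex model, for i.i.d.\ inputs with a Gaussian component. For
bounded rotation invariant complex signals we locate the exact noise level at which
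convergence fails. For bounded real symmetric signals we prove convergence at high
noise. Whenever convergence holds, every scale invariant statistic of the periodogram
has asymptotically the distribution that the simplex model gives it.

Section 2 states and explains the results. Section 3 turns a weak entropy estimate
into convergence in total variation. Section 4 proves that estimate up to the
threshold. Section 5 treats two examples, and Section 6 concludes. The appendices
contain a limit theorem for one Fourier coefficient conditioned on observations of
the others.

\section{Results and qualitative explanation}
Let $x$ be a bounded random variable with $\E|x|^2=1$. In the \emph{real case} its law
is symmetric on $\mathbb R$. In the \emph{complex case} its law is rotation invariant
on $\mathbb C$. Let $g$ be standard Gaussian in the same field, with $\E|g|^2=1$. Take
independent copies $x_k,g_k$ and put
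\begin{align}
z_k=\sqrt\alpha\,x_k+\sqrt{1-\alpha}\,g_k,\qquad
Z_j=\frac1{\sqrt n}\sum_{k=0}^{n-1}z_ke^{-2\pi ijk/n}\qquad(j\in\mathbb Z/n).
\end{align}
The \emph{normalized periodogram} is the vector $(|Z_j|^2)$ divided by the sum of its
entries. Here $1\le j<n/2$ in the real case, and $0\le j<n$ in the complex case. Let
$\Delta_n(\alpha)$ be the total variation distance between its law and the uniform law
on the simplex.

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual
information. With $V,V'$ independent standard complex Gaussians, define, for
$0\le\rho,q<1$,
\begin{align}
d(\rho)&=D\big(\sqrt\rho\,x+\sqrt{1-\rho}\,g\,\big\|\,g\big),\qquad
J(q)=I\big(V;|\sqrt q\,V+\sqrt{1-q}\,V'|\big),\\
p(\rho)&=\sup_{0\le q<1}\{-\log(1-\rho q)-J(q)\},\\
\alpha_c&=\sup\{\alpha\in[0,1):\ d(\alpha\rho)\le p(\rho)\text{ for all }\rho\in[0,1)\}.
\end{align}

\begin{thm}\label{complex}
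In the complex case, as $n\to\infty$, $\Delta_n(\alpha)\to0$ if $0<\alpha<\alpha_c$,
and $\Delta_n(\alpha)\to1$ if $\alpha_c<\alpha<1$.
\end{thm}

\begin{cor}\label{phase}
If $x$ is uniform on the unit circle, then $\Delta_n(\alpha)\to0$ for every
$\alpha\in(0,1)$.
\end{cor}

\begin{thm}\label{real}
In the real case there is $\alpha_0>0$, depending only on the law of $x$, such that
$\Delta_n(\alpha)\to0$ for $0<\alpha<\alpha_0$. In particular this holds for random
signs.
\end{thm}
No arithmetic condition on $n$ is needed.

The threshold can be understood as follows. Parseval's theorem says that the spectrum
has the same energy as the input. It also says that an estimator of the spectrum has
the same mean square error as the corresponding estimator of the input. Suppose that
the moduli determine the input up to Gaussian noise with signal fraction $\rho$. Then
they expose a departure from normality of $d(\alpha\rho)$ per coordinate, and
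sustaining this knowledge costs $p(\rho)$ per coordinate. If the gain exceeds the cost
for some $\rho$, the simplex model fails. Otherwise the moduli say little about the
phases. We show that ``little'' improves by itself until only the total energy is left.

\section{Quantitative analysis of the relative entropy}
\subsection{Assumptions and notation}
This section covers both cases. Constants $C,c>0$ depend only on the law of $x$ and on
an upper bound $\bar\alpha<1$ for $\alpha$. Let $P_\alpha$ be the law of $z=(z_k)$, and
let $\gamma=P_0$. In derivatives we use real coordinates in which $\gamma$ is standard.
Tensor norms are Hilbert--Schmidt norms unless marked otherwise. Put
\[
\sL=z\cdot\nabla-\Delta,\qquad T_\theta f(z)=\E f(\sqrt\theta\,z+\sqrt{1-\theta}\,g).
\]

A \emph{class} of frequencies is $\{j\}$ in the complex case and $\{j,-j\}$ in the real
case. For a set $A$ of classes, let $\cO_A$ be the $\sigma$-field generated by all the
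moduli $|Z_j|$ and by the phases $\omega_j=Z_j/|Z_j|$ on $A$. It consists of the events
invariant under the group $\mathbb T_A$ of circulant isometries with multiplier $1$ on
$A$. Define
\[
L_A=\E_\gamma\Big[\frac{dP_\alpha}{d\gamma}\,\Big|\,\cO_A\Big],\quad \ell_A=\log L_A,\quad
D_A(\alpha)=\E\ell_A,\quad \cF_A(\alpha)=\E|\nabla\ell_A|^2,
\]
where $\E$ refers to $P_\alpha$. Replacing $\alpha$ by $\theta\alpha$ replaces $L_A$ by
$T_\theta L_A$. The logarithmic Sobolev inequality, de Bruijn's identity and the
monotonicity of Fisher information \cite{BGL} give
\begin{align}\label{basic}
D_A\le\tfrac12\cF_A,\qquad
\cF_A(\theta\alpha)\le\frac{2D_A(\alpha)}{1-\theta},\qquad
d(\theta\alpha)\le\theta d(\alpha).
\end{align}
Also $D_A(\alpha)\le nd(\alpha)$. Since $x$ is bounded, the logarithmic derivative of
the density of $z_k$ grows at most linearly. Averaging over $\mathbb T_A$ gives
\begin{align}\label{grad}
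|\nabla\ell_A(z)|\le C(\sqrt n+|z|).
\end{align}
The convolution of a Gaussian with a compactly supported law satisfies a Poincar\'e
inequality, with a constant depending only on the variance and the radius of the
support \cite{BGMZ}. Tensorization and the usual passage to higher moments give
\begin{align}\label{poin}
\|f-\E f\|_{L^r(P_\alpha)}\le C\|\nabla f\|_{L^r(P_\alpha)}\qquad(r=2,3).
\end{align}

The aim of this section is the following criterion. Put
$\iota_n(\lambda,\alpha)=n^{-1}\max_{|A|\le\lambda n}\cF_A(\alpha)$.

\begin{prop}\label{boot}
Let $0<\theta<1$. There is $\lambda_*>0$, depending only on $\theta$, $\bar\alpha$ and
the law of $x$, with the following property. If $\alpha\le\bar\alpha$ and
$\limsup_n\iota_n(\lambda,\alpha)<\lambda^{5/2}$ for some $\lambda\in(0,\lambda_*]$,
then $\Delta_n(\alpha')\to0$ for all $0<\alpha'<\theta\alpha$.
\end{prop}

\subsection{Analysis using polar coordinates}
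We measure what is known about the phases by
\begin{align}\label{mA}
m_A(\alpha)=\frac1{n^3}\sum_{j_1+j_2=j_3+j_4}
\E\,\big|\E[\omega_{j_1}\omega_{j_2}\bar\omega_{j_3}\bar\omega_{j_4}\mid\cO_A]\big|^2 .
\end{align}
In the complex case, for $\boldsymbol\rho\in[0,1]^n$, we also let
$\cE(\boldsymbol\rho)$ be the relative entropy, with respect to $\gamma$, of
$(\sqrt{\rho_j}\,Z_j+\sqrt{1-\rho_j}\,g'_j)_j$. Here $g'$ is fresh Gaussian noise.

\begin{lem}\label{stein}
For $0<\eta<1$,
\begin{align}\label{fisher}
\cF_A((1-\eta)\alpha)\le C\eta^{-3}\,(1+n\,m_A(\alpha)).
\end{align}
In the complex case,
\begin{align}\label{linear}
\cE(\boldsymbol\rho)\le Cn\Big(\frac1n\sum_j\rho_j^{4/3}\Big)^3.
\end{align}
\end{lem}
\pf
First take one coordinate. The moments of $x$ and $g$ agree up to order three, so
$f\mapsto\E\sL f(x)$ vanishes on cubic polynomials. Taylor's formula for $T_\alpha f$
gives
\[
\E\sL f(z_0)=\E\sL T_\alpha f(x)
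=\int_0^1\E\big\langle b(t,x),\nabla^4f(\sqrt\alpha\,tx+\sqrt{1-\alpha}\,g)\big\rangle dt
\]
with $b$ bounded. The density of $\sqrt\alpha\,tx+\sqrt{1-\alpha}\,g$ at $y$ is at most
$Ce^{C|y|}$ times that of $z_0$. Hence
$\E\sL f(z_0)=\E\langle w(z_0),\nabla^4f(z_0)\rangle$, with $|w(y)|\le Ce^{C|y|}$.
Applying this in each coordinate, we get
\begin{align}\label{steinid}
\E\sL f(z)=\E\langle\mathbf w(z),\nabla^4f(z)\rangle,
\end{align}
where $\mathbf w$ is the block diagonal tensor with blocks $w_k=w(z_k)$.

Let $\ell$ and $\cF$ be $\ell_A$ and $\cF_A$ at the parameter $(1-\eta)\alpha$, and put
$f=T_{1-\eta}\ell$. Gaussian integration by parts gives
$\cF=\E_{P_{(1-\eta)\alpha}}\sL\ell=\E\sL f$. Bessel's inequality for Hermite
polynomials gives $\|\nabla^4f\|^2\le6\eta^{-3}T_{1-\eta}|\nabla\ell|^2$. Thus
\begin{align}\label{smooth}
\E\|\nabla^4f\|^2\le6\eta^{-3}\cF .
\end{align}

Write $z=U_zz^\circ$, where $U_z\in\mathbb T_A$ has multipliers $\omega_j$ off $A$.
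Then $z^\circ$ is $\cO_A$-measurable. Since $f$ is invariant,
$\nabla^4f(z)=U_z^{\otimes4}\nabla^4f(z^\circ)$. Condition on $\cO_A$ in
(\ref{steinid}) and use (\ref{smooth}) and the Cauchy--Schwarz inequality. This yields
\[
\cF\le6\eta^{-3}\,\E\big\|\E[(U_z^{-1})^{\otimes4}\mathbf w(z)\mid\cO_A]\big\|^2
=6\eta^{-3}\,\E\langle\mathbf w(z),U^{\otimes4}\mathbf w(z')\rangle .
\]
Here $z'$ is a conditionally independent copy of $z$ given $\cO_A$, and
$U=U_zU_{z'}^{-1}$ is a circulant with entries $U_{k-k'}$. The last expectation is at most
\[
\E\sum_{k,k'}|w_k|\,|w'_{k'}|\,|U_{k-k'}|^4\le\E\Big[\sum_k|w_k|^2\sum_l|U_l|^4\Big].
\]
Now $\sum_l|U_l|^4\le1$, and $\E\sum_l|U_l|^4=m_A$ because $U$ has multipliers
$\omega_j\bar\omega'_j$. Also $\E(\sum_k|w_k|^2-Cn)_+\le C$ for large $C$, by a variance
bound. This proves (\ref{fisher}).

For (\ref{linear}), let $R$ be the circulant with multipliers $\rho_j$. Let $\ell$ be
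the logarithm of the density of $y=R^{1/2}z+(1-R)^{1/2}g'$ relative to $\gamma$.
Represent $z$ as a noisy version of the sequence with parameter
$\alpha/(1-\eta)=(1+\alpha)/2$, and apply (\ref{steinid}) at that parameter to
\[
z\mapsto\E\,(T_{1-\eta}\ell)\big(R^{1/2}z+(1-R)^{1/2}g'\big).
\]
This operation commutes with $\sL$. As above, the Fisher information of $y$ is at most
$C\E\|(R^{1/2})^{\otimes4}\mathbf w\|^2\le Cn\sum_l|R_l|^4$. The logarithmic Sobolev
and Hausdorff--Young inequalities finish the proof.
\fin

The next lemma bounds $m_A$ by revealing a few more phases. Its main tool is the
level-$r$ inequality of Boolean analysis \cite{OD}, in a version for the torus.

\begin{lem}\label{level}
Let $n$ be large, $n^{-1/3}\le\lambda\le1/10$ and $|A|\le\lambda n$. With
$\iota=\iota_n(3\lambda,\alpha)$,
\[
m_A(\alpha)\le C\big(\lambda^3+\lambda^{-4}\iota^3+\lambda^{1/2}\iota\big).
\]
\end{lem}
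\pf
Put $K=\max_{|A'|\le3\lambda n}\|1+\log_+L_{A'}\|_{L^3(P_\alpha)}$. By (\ref{grad}) and
the Gaussian tail of $|z|$, we have
$\E|\nabla\ell_{A'}|^3\le C(1+\sqrt n\,\cF_{A'})$. With (\ref{basic}) and (\ref{poin})
this gives
\begin{align}\label{K}
K^3\le C(1+n^3\iota^3+n^{3/2}\iota).
\end{align}

Let $A',B$ be disjoint with $|A'\cup B|\le3\lambda n$. In the real case, suppose that
$B$ omits the frequencies $0$ and $n/2$. Given $\cO_{A'}$, the phases on $B$ have
density $\Lambda=L_{A'\cup B}/L_{A'}$ with respect to Haar measure. Let $f$ be a
multilinear polynomial of degree $r\le3$ in these phases and their conjugates, of Haar
$L^2$ norm one. By hypercontractivity, $t=c|f|^{2/r}$ satisfies $\int e^t\le C$.
Splitting according to whether $t\le2\log_+\Lambda$ gives
\[
\int|f|^2\Lambda\le C\int(1+\log_+\Lambda)^r\Lambda .
\]
Moreover $P_\alpha(L_{A'}<e^{-t})\le e^{-t}$. By duality,
\begin{align}\label{levelr}
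\sum\E\,\big|\E[\omega_{j_1}^{\pm1}\cdots\omega_{j_r}^{\pm1}\mid\cO_{A'}]\big|^2\le CK^r,
\end{align}
where the sum is over $r$-tuples from distinct classes of $B$.

Only $O(n^2)$ quadruples in (\ref{mA}) repeat a class or contain $0$ or $n/2$. Sort the
others by the number $r$ of indices outside $A$. Choose disjoint uniformly random sets
$B,B'$ of $\lfloor\lambda n\rfloor$ classes outside $A$, avoiding $0$ and $n/2$.

Suppose $r\le3$. The $r$ outside indices lie in $B$ with probability at least
$c\lambda^r$. They have at most $C(\lambda n)^{3-r}$ completions by indices in $A$,
whose phases are known. By (\ref{levelr}), these quadruples contribute at most
\[
C(\lambda n)^{3-r}(K/\lambda)^r\le C(\lambda^3n^3+\lambda^{-3}K^3).
\]
Suppose $r=4$. With probability at least $c\lambda^4$, we have $j_1\in B'$ and
$j_2,j_3,j_4\in B$. Conditioning on $\cO_{A\cup B'}$ only increases the term, and makes
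$\omega_{j_1}$ known. Since the other three indices determine $j_1$, (\ref{levelr})
bounds the contribution by $C\lambda^{-4}K^3$.

Thus $m_A\le C(n^{-1}+\lambda^3+n^{-3}\lambda^{-4}K^3)$. Insert (\ref{K}) and use
$n^{-1}\le\lambda^3$.
\fin

\subsection{Derivation of the limit distribution}
\begin{lem}\label{ident}
If $D_\emptyset(\alpha')$ is bounded in $n$ and $0<\alpha<\alpha'$, then
$\Delta_n(\alpha)\to0$.
\end{lem}
\pf
Let $L=L_\emptyset$ at the parameter $\alpha$. We first show that each fixed Hermite
component of $L$ is bounded in $L^2(\gamma)$ and is within $o(1)$ of a radial function.

Under the Bargmann isometry, these components correspond to the homogeneous Taylor
terms of the $\mathbb T_\emptyset$-average of
\[
\exp\Big(\sum_{r\ge2}\kappa_r\sum_k|\zeta_k|^{2r}\Big),
\]
where the $\kappa_r$ are multiples of the cumulants of $z_0$. In a fixed degree, the
norm is equivalent, uniformly in $n$, to the $\ell^2$ norm of the coefficients. In
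Fourier variables, $\sum_k|\zeta_k|^{2r}$ is $n^{1-r}$ times the sum of
$\hat\zeta_{a_1}\cdots\hat\zeta_{a_r}\overline{\hat\zeta_{b_1}}\cdots
\overline{\hat\zeta_{b_r}}$ over $\sum a_i=\sum b_i$.

Consider a product of $v$ such factors, of total degree $2e\ge4v$. A monomial survives
the averaging only if its variables can be grouped into conjugate pairs. A pairing
defines a multigraph with $v$ vertices and $e$ edges, and the frequencies form a
$\mathbb Z/n$-valued flow on it. If the graph has $c_0$ components, there are
$n^{e-v+c_0}$ flows. Each has weight $O(n^{v-e})$, and each monomial arises $O(1)$ times.
So the terms admitting this pairing have squared norm $O(n^{v+c_0-e})$.

This is $O(1/n)$ unless $c_0=v$ and $e=2v$. In that case every factor is quartic and is
paired within itself. The average of $\sum_k|\zeta_k|^4$ is a multiple of $|\zeta|^4/n$,
up to an error of norm $O(n^{-1/2})$. The claim follows.

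Now use the limit space of Appendix A, built on $\gamma$. By hypothesis, the densities
$L'$ at the parameter $\alpha'$ are uniformly integrable. Hence
$L=T_{\alpha/\alpha'}L'$ is uniformly approximable in $L^1$ by polynomials of bounded
degree and bounded $L^2$ norm. By Lemma \ref{gauss}, its limit $L^*$ is a
$\sigma(\cP)$-measurable probability density.

Let $G_0\in\cP$ be the limit of $|z|^2$, standardized under $\gamma$. Under $P_\alpha$,
this standardized variable converges with all moments to a nondegenerate centered normal
law. Let $\Lambda$ be the ratio of that normal density to the standard one. Take
$G\in\cP$ of finite degree, represented by polynomials $G_n$. By the claim, in computing
$\lim\E_\gamma[LG_n^k]$ we may replace $G_n^k$ by its radial average. This average is a
polynomial of bounded degree in the standardized energy, with bounded coefficients.
Therefore
\[
\E[L^*G^k]=\E[\Lambda(G_0)G^k]\qquad(k\ge0).
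\]
The right side is the moment sequence of a normal law, which is determinate. So
$\E[L^*e^{iG}]=\E[\Lambda(G_0)e^{iG}]$ for a dense set of $G\in\cP$, and
$L^*=\Lambda(G_0)$.

Approximating $\Lambda$ by bounded continuous functions shows that the $L^1(\gamma)$
distance from $L$ to the radial densities tends to zero. This holds along every free
ultrafilter, and hence as $n\to\infty$. Under a radial density, the normalized
periodogram is exactly uniform.
\fin

\noindent\textit{Proof of Proposition \ref{boot}.}
Lemmas \ref{stein} and \ref{level} show that, for $n^{-1/3}\le\mu\le1/10$,
\begin{align}\label{step}
\iota_n(3\mu,a)\le(3\mu)^{5/2}\quad\Longrightarrow\quad
\iota_n(\mu,(1-\eta)a)\le C\eta^{-3}\mu^3 .
\end{align}
Put $\mu_i=3^{-i}\lambda$ and $\eta_i=(1-\theta)/(4i^2)$ for $i\ge1$. If $\lambda_*$ is
small, then $C\eta_i^{-3}\mu_i^3\le\mu_i^{5/2}$ for every $i$. So (\ref{step}) can be
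iterated until $n^{-1/3}\le\mu_i<3n^{-1/3}$. In the last step, use $\eta=(1-\theta)/2$
instead of $\eta_i$. That step gives $\cF_\emptyset=O(1)$, at a parameter which is at
least $\theta\alpha$. Hence $D_\emptyset(\theta\alpha)=O(1)$, and Lemma \ref{ident}
applies.
\fin

\noindent\textit{Proof of Theorem \ref{real}.}
Take $\bar\alpha=\theta=1/2$ and $\lambda=\lambda_*$. For $\alpha\le1/4$, (\ref{basic})
gives $\iota_n(\lambda_*,\alpha)\le4d(2\alpha)\le16\alpha\,d(1/2)$. This is less than
$\lambda_*^{5/2}$ for small $\alpha$.
\fin

\section{Derivation of the threshold}
We now assume the complex case. In this section, noise variables $W$ have variance $1/2$
in each real coordinate, and $\cI(S)=I(S;S+W)$. The derivative of $\cI(\sqrt r\,S)$ in
$r$ is then the minimum mean square error (mmse) of $S$ \cite{GSV}. In particular, it is
concave in $r$, and $\cI(S)\le\E|S|^2$.

We shall use the continuity estimate (compare \cite{PW})
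\begin{align}\label{cont}
\big|\sqrt{\cI(S)}-\sqrt{\cI(S')}\big|\le(\E|S-S'|^2)^{1/2}.
\end{align}
To see it, split $S+W$ into $S'+\sqrt{1-\eta}\,W_1$ and $S-S'+\sqrt\eta\,W_2$. This gives
$\cI(S)\le\cI(S')/(1-\eta)+\E|S-S'|^2/\eta$. Then optimize $\eta$.

\subsection{One coefficient given the others}
Fix $\beta\ge1$ and $\delta>0$, and put $\phi(y)=(\beta^2|y|^2+1)^{1/2}$. Fix a smooth map
$\psi:\mathbb C\to\mathbb C$ that commutes with rotations and has bounded first and second
derivatives. Let the $\xi_k$ be independent standard complex Gaussians, and suppose that
$\E|\psi(\xi_0)|^2=1$. In this subsection, $Z$ is the Fourier transform of
$(\psi(\xi_k))_k$.

An \emph{observation without frequency $j$} consists of the variables
\begin{align}\label{obs}
Y_k^{\rm time}=c\,(\xi_k,\psi(\xi_k))+W_k^{\rm time}\quad(0\le k<n),\qquad
Y_i=\phi_i(Z_i)+W_i\quad(i\ne j).
\end{align}
Here $\delta\le c\le1$. Each $\phi_i(y)$ is $c_iy$ or $c_i\phi(y)$, with uniformly bounded
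$c_i\ge0$.

Let $\cC_t$ be this observation with all signal-to-noise ratios multiplied by $t$.
Enumerate the rational points $\zeta_1,\zeta_2,\dots$ of $\mathbb C=\mathbb R^2$, and put
\[
e(t)=\E\big|\E[Z_j\mid\cC_t]\big|^2
+\sum_{l\ge1}2^{-l}\,\E\big|\E[e^{i\langle\zeta_l,Z_j\rangle}\mid\cC_t]\big|^2 .
\]
We call the observation \emph{$K$-regular} if $e(1+\epsilon)-e(1-\epsilon)\le K\epsilon$
for $0<\epsilon<1/2$.

\begin{prop}\label{cavity}
Consider $K$-regular observations with $n\to\infty$. Put $M=\E[Z_j\mid\cC_1]$, and suppose
that $\E|Z_j-M|^2\to u$. Then $M$ converges in law to a centered circular Gaussian of
variance $1-u$. The conditional law of $Z_j-M$ given $\cC_1$ converges to a centered
circular Gaussian of variance $u$, in mean square Wasserstein distance.
\end{prop}
The proof is in Appendix B.

For $V_q=\sqrt q\,V+\sqrt{1-q}\,V'$, define
\[
J_\beta(q)=I(V;\phi(V_q)+W),\qquad H=J_\beta(1),\qquad h(u)=H-J_\beta(1-u),
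\]
\[
\kappa(r)=\max_{0\le u\le1}\{h(u)-\log(1+ru)\}.
\]
Thus $h(u)=I(V_{1-u};\phi(V_{1-u})+W\mid V)\le\beta^2u$. Define $p_\beta$ like $p$, with
$J_\beta$ in place of $J$. Then $p_\beta\ge p$, and
\begin{align}\label{kp}
H-\kappa(r)=\log(1+r)-p_\beta(\rho),\qquad\rho=\frac r{1+r}.
\end{align}

\begin{lem}\label{dual}
There is a bounded nonincreasing function $r(u)\ge0$ such that
$h(u)-\log(1+r(u)u)=\kappa(r(u))$ for $0\le u\le1$.
\end{lem}
\pf
Put $t=1/u-1$. Let $v(t)$ be the mmse of $V$ given $\phi(V)+W$ and $\sqrt t\,V+W'$. The
function $i(t)=h(u)+\log(1+t)$ has derivative $v\le1/(1+t)$. If $\Sigma$ is the real
$2\times2$ posterior covariance, then $v'=-2\E\operatorname{tr}\Sigma^2\le-v^2$. Thus
$r=1/v-1-t$ is nonnegative and nondecreasing in $t$.

Fix $t_0$, with corresponding value $r_0$. The function
$h(u)-\log(1+r_0u)=i(t)-\log(1+t+r_0)$ has derivative
$(1+t+r)^{-1}-(1+t+r_0)^{-1}$, so it is maximal at $t_0$. Comparison with $u=0$ gives
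$\log(1+r(u)u)\le\beta^2u$. Hence $r$ is bounded, and we put $r(0)=r(0+)$.
\fin

\subsection{Replacing the moduli by linear observations}
The next proof uses an adaptive interpolation, an idea due to Barbier and Macris \cite{BM}.

\begin{prop}\label{interp}
Fix $\alpha\in(0,1)$. Uniformly in $A$,
\begin{align}\label{upper}
D_A(\alpha)\le\sup\Big\{\cE(\boldsymbol\rho)-\sum_{j\notin A}p(\rho_j)\Big\}+o(n).
\end{align}
The supremum is over $\rho_j=1$ on $A$ and $0\le\rho_j<1$ off $A$. For each $\rho\in[0,1)$,
\begin{align}\label{lower}
D_\emptyset(\alpha)\ge n\big(d(\alpha\rho)-p(\rho)\big)-o(n).
\end{align}
\end{prop}
\pf
Let $S_j=\beta Z_j$ on $A$, and $S_j=\phi(Z_j)$ off $A$. Let $D^\beta$ be the relative
entropy between the laws of $S+W$ under $P_\alpha$ and under $\gamma$. Under $P_\alpha$,
all $Z_j$ have the same law, which converges to the Gaussian law with all moments. Under
$\gamma$, the coordinates of $S+W$ are independent, with log-densities of at most
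quadratic growth. Hence
\begin{align}\label{Dbeta}
D^\beta=|A|\log(1+\beta^2)+(n-|A|)H-\cI(S)+o(n).
\end{align}

We claim that
\begin{align}\label{sandwich}
D^\beta\le D_A\le D^\beta+Cn/\beta+o(n).
\end{align}
The first inequality is data processing. For the second, draw $z'$ from the posterior
given $S+W$, computed with the prior $\gamma$. Its law has relative entropy $D^\beta$
with respect to $\gamma$. Since $\E_\gamma L_A=1$, this gives $\E\ell_A(z')\le D^\beta$.
The squared distance between the $\mathbb T_A$-orbits of $z$ and $z'$ is
\[
\sum_{j\in A}|Z_j-Z_j'|^2+\sum_{j\notin A}(|Z_j|-|Z_j'|)^2 .
\]
Each summand has mean $O(\beta^{-2})$ when $z\sim\gamma$. So it has mean
$O(\beta^{-2})+o(1)$ when $z\sim P_\alpha$. Now (\ref{grad}) gives (\ref{sandwich}).

Fix $\beta$ and a small $\delta$. Choose $\psi$ and a coupling with
$\E|\psi(\xi_k)-z_k|^2\le\delta^2$. Replace $z_k$ by $\psi(\xi_k)$, add the time
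observations in (\ref{obs}) with $c=\delta$, and multiply all signal-to-noise ratios by
$s$. For $1\le s\le1+\delta$, (\ref{cont}) shows that this changes $\cI$ by
$O_\beta(\delta n)$.

Visit the frequencies $j\notin A$ in order. Let $u_j(s)$ be the mmse of $Z_j$ given all
the other current observations. Replace the signal $\sqrt s\,\phi(Z_j)$ by
$\sqrt{s\,r_j(s)}\,Z_j$, where $r_j(s)=r(u_j(s))$. By induction, $u_j(s)$ is
nonincreasing and $r_j(s)$ is nondecreasing on $s>0$.

Let $\hat e(s)$ be the value of $e(1)$ for the observation without frequency $j$ at this
step. It is nondecreasing and at most $2$. By the monotonicity of the $r_i$, at a given $s$,
\[
e(1+\epsilon)-e(1-\epsilon)\le\hat e(s(1+\epsilon))-\hat e(s(1-\epsilon)).
\]
By the Hardy--Littlewood maximal inequality, the observation is $K$-regular outside a set
of $s\in[1,1+\delta]$ of measure $O(1/K)$.

The replacement decreases $\cI$ by
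\[
I\big(Z_j;\sqrt s\,\phi(Z_j)+W\mid\cC_1\big)-I\big(Z_j;\sqrt{sr_j}\,Z_j+W\mid\cC_1\big).
\]
This quantity is bounded. For $K$-regular $s$, Proposition \ref{cavity} and (\ref{cont})
show that it equals
\begin{align}\label{incr}
h(u_j)-\log(1+r_ju_j)+O_\beta(\delta)+o(1)=\kappa(r_j)+O_\beta(\delta)+o(1).
\end{align}
The $o(1)$ is uniform, since the proposition applies to every sequence of observations.

Sum over $j$, average over $s$, and choose a value of $s$ with small total error. Then
undo the smoothing by (\ref{cont}), which is possible because the $r_j$ are bounded.
Letting $n\to\infty$, $K\to\infty$ and $\delta\to0$, in that order, we obtain
\[
\cI(S)\ge\inf_{\mathbf r}\Big\{\cI\big((\sqrt{r_j}Z_j)_j\big)
+\sum_{j\notin A}\kappa(r_j)\Big\}-o(n),\qquad r_j=\beta^2\text{ on }A.
\]
With $\rho_j=r_j/(1+r_j)$, we have
\begin{align}\label{IE}
\cI\big((\sqrt{r_j}Z_j)_j\big)=\sum_j\log(1+r_j)-\cE(\boldsymbol\rho).
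\end{align}
Raising $\rho_j$ to $1$ on $A$ can only increase $\cE$. So (\ref{kp}), (\ref{Dbeta}) and
(\ref{sandwich}) give (\ref{upper}) as $\beta\to\infty$.

For (\ref{lower}), take $A=\emptyset$ and use a fixed $r_j=\rho/(1-\rho)$ at every step.
The first expression in (\ref{incr}) is then at most $\kappa(r_j)$, up to the same
errors. Also $\cE(\rho,\dots,\rho)=nd(\alpha\rho)$. Thus
$D^\beta\ge n(d(\alpha\rho)-p_\beta(\rho))-o(n)$. Finally, $J_\beta\to J$ pointwise, by
data processing and lower semicontinuity. Each $J_\beta$ is nondecreasing, and
$-\log(1-\rho q)$ is uniformly continuous in $q$. Hence $p_\beta(\rho)\to p(\rho)$.
\fin

\subsection{Proof of Theorem \ref{complex}}
\begin{lem}\label{two}
We have
\[
\cE(\boldsymbol\rho)\le\sum_jd(\alpha\rho_j),\qquad
p(\rho)\ge-\tfrac12\log(1-\rho^2)\ge\rho^2/2 .
\]
\end{lem}
\pf
Differentiate $\cI((\sqrt{r_j\wedge t}\,Z_j)_j)$ in $t$. The derivative is the sum of the
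mmse's of those $Z_j$ with $r_j>t$. These only decrease if every coefficient is observed
with ratio $t$. That observation is equivalent to observing every $z_k$ with ratio $t$.
The estimation errors of the $z_k$ are then independent, so each $Z_j$ has the same mmse
as $z_0$. Integration gives $\cI((\sqrt{r_j}Z_j)_j)\ge\sum_j\cI(\sqrt{r_j}z_0)$. By
(\ref{IE}) this is the first claim. The case $\rho_j=1$ follows by lower semicontinuity.

For the second claim, it is enough to prove $J(q)\le-\frac12\log(1-q^2)$ and take
$q=\rho$. With $t=q/(1-q)$, we have $J(q)=\log(1+t)-\int_0^tv$. Here $v(t)$ is the mmse
of $V_q$ given $V$ and $|V_q|$. It therefore suffices to show $v(t)\ge1/(1+2t)$.

Condition on $V$, rotate and rescale. Then $V_q$ becomes $X=(a+X_1,X_2)$, with $X_1,X_2$
independent standard normals and $a^2=2t|V|^2$. Given $|X|$, the coordinate $X_2$ has mean
zero, so its mmse is $1$. Integration by parts on circles shows that
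$Q=\partial_\vartheta f-aX_2f$ has conditional mean zero given $|X|$, where $\vartheta$ is
the polar angle. Take $f=X_2(1-bX_1)$ with $b=a/(2+a^2)$. Then
\[
Q=X_1-b(X_1^2-1)+(b-a+abX_1)(X_2^2-1),
\]
\[
\E QX_1=1,\qquad \E Q^2=1+a^2+\frac{a^4}{2+a^2}\le e^{a^2}.
\]
So the mmse of $X_1$ is at least $e^{-a^2}$, and
\[
v(t)\ge\frac{1+\E e^{-2t|V|^2}}{2(1+t)}=\frac1{1+2t}.
\]
\fin

Suppose first that $\alpha<\alpha_1<\alpha_2<\alpha_3<\alpha_c$. Apply (\ref{upper}) at
$\alpha_2$, with $|A|\le\lambda n$. Put $\sigma=n^{-1}\sum_{j\notin A}p(\rho_j)$. By
(\ref{basic}), $d(\alpha_2\rho)\le(\alpha_2/\alpha_3)p(\rho)$. Lemma \ref{two} gives
\[
n^{-1}\cE(\boldsymbol\rho)-\sigma\le\lambda d(\alpha_2)-(1-\alpha_2/\alpha_3)\sigma .
\]
The right side is negative unless $\sigma=O(\lambda)$. In that remaining case,
(\ref{linear}) and $p(\rho)\ge\rho^2/2$ give
\[
n^{-1}\cE(\boldsymbol\rho)-\sigma\le C(\lambda^3+\sigma^2)-\sigma\le C\lambda^3
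\]
for small $\lambda$. Thus $D_A(\alpha_2)\le C\lambda^3n+o(n)$. By (\ref{basic}),
$\limsup_n\iota_n(\lambda,\alpha_1)=O(\lambda^3)$. For small $\lambda$, Proposition
\ref{boot} with $\alpha/\alpha_1<\theta<1$ gives $\Delta_n(\alpha)\to0$.

Suppose next that $\alpha_c<\alpha<1$. By (\ref{lower}), $D_\emptyset\ge bn$ for some
$b>0$ and all large $n$. By (\ref{grad}) and (\ref{poin}), $\ell_\emptyset$ has variance
$O(n)$ under $P_\alpha$. On the other hand,
$\gamma(\ell_\emptyset>bn/4)\le e^{-bn/4}$. The variable
$\tilde\ell=\ell_\emptyset(\sqrt n\,z/|z|)$ is a function of the normalized periodogram.
By (\ref{grad}), it differs from $\ell_\emptyset(z)$ by $O(\sqrt n)$ in probability under
both laws. So the event $\{\tilde\ell>bn/2\}$ has probability tending to $1$ under
$P_\alpha$, and to $0$ under $\gamma$.
\fin

\section{Examples}
\subsection{Example 1: uniform phases}
We prove Corollary \ref{phase}. Let $x=e^{i\vartheta}$ be uniform on the circle, and put
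$y=\sqrt r\,x+W$ and $\hat x=\E[x\mid y]$. The derivative in $\vartheta$ of the posterior
log-density is $Q=2\sqrt r\operatorname{Re}(ix\bar W)$, and $\E Q^2=2r$. Integration by
parts gives $\E[(x-\hat x)Q\mid y]=-i\hat x$. Hence
\[
|\hat x|^2\le(1-|\hat x|^2)\,\E[Q^2\mid y].
\]
By Jensen's inequality, the mmse is at least $1/(1+2r)$. Therefore, with $\rho=r/(1+r)$,
\[
d(\rho)=\log(1+r)-\cI(\sqrt r\,x)\le\log(1+r)-\tfrac12\log(1+2r)
=-\tfrac12\log(1-\rho^2)\le p(\rho).
\]
So $\alpha_c=1$.
\fin

\subsection{Example 2: uniform phases with gaps}
The threshold can lie strictly inside $(0,1)$. It is always positive, because
(\ref{linear}) gives $d(\rho)=O(\rho^4)$ near $0$, while $p(\rho)\ge\rho^2/2$.

Let $x=0$ with probability $\epsilon\in(0,1)$, and otherwise let $x$ be uniform on the
circle of radius $(1-\epsilon)^{-1/2}$. Bound the differential entropy of a squared
modulus by that of a normal variable with the same variance. This gives
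\[
\cI(\sqrt r\,x)\le\frac{1-\epsilon}2\log(1+r)+C,\qquad
J(q)\ge-\frac12\log(1-q^2)-C .
\]
Consequently
\[
d(\rho)\ge\frac{1+\epsilon}2\log\frac1{1-\rho}-C,\qquad
p(\rho)\le\frac12\log\frac1{1-\rho}+C .
\]
So $d(\rho)>p(\rho)$ for some $\rho<1$. Since $d$ is continuous, $\alpha_c<1$.

\section{Conclusion}
For i.i.d.\ inputs consisting of a bounded signal and a Gaussian component, the simplex
hypothesis can hold in total variation for the whole periodogram. For rotation invariant
complex signals, we have determined when it does, apart from the critical value
$\alpha=\alpha_c$. For real symmetric signals, we have proved it at high noise. In these
ranges no test based on the normalized periodogram can distinguish the input from
Gaussian white noise.

The input of the DFTT itself, bits with $\alpha=1$, lies outside our results. Its
periodogram has an atomic law, so the conclusion is false there as stated. We have not
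found the sharp threshold for noisy bits, because Appendix B uses the continuous rotation
symmetry of the input. We also give no rate of convergence.

\appendix
\section{Limits of Gaussian polynomials}
Let $X=X_n$ be standard Gaussian vectors of arbitrary finite dimensions. Fix a free
ultrafilter and pass to the ultraproduct probability space \cite{Loeb}. Tight sequences of
random variables, and sequences of $\sigma$-fields, have limits on this space.
Expectations and conditional expectations of uniformly integrable sequences pass to the
limit. All limits in the appendices are along the ultrafilter.

Let $\mathcal H_m$ be the space of limits of $L^2$-bounded sequences in the $m$-th Wiener
chaos. For $m\ge1$, let $\cP_m$ consist of the real elements of $\mathcal H_m$ orthogonal
to all products $FF'$ with $F\in\mathcal H_r$, $F'\in\mathcal H_{m-r}$ and $0<r<m$. Let
$\cP$ be the closed span of the $\cP_m$.

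Call a sequence of Hilbert space valued functions $U(X)$ \emph{slow} if
\[
\sup|U|\le C,\qquad\E\|DU\|^2\le C,\qquad\E\|DU\|_\op^2\to0 .
\]
Tensor products of slow sequences are slow. For the coordinates $U_k$ of a slow sequence,
\begin{align}\label{sup}
\E\sum_k|U_k-\E U_k|^4\to0 .
\end{align}
To see this, apply the Poincar\'e inequality to $U_k$ and to $(U_k-\E U_k)^2$, use
$|\nabla U_k|\le\|DU\|_\op$, and sum over $k$.

The next lemma is a form of the regularity theorems for Gaussian polynomials
\cite{Kane,DS,HMP,Jones}; the last of these also uses ultraproducts. We include a proof
of the version needed here.

\begin{lem}\label{gauss}
\begin{enumerate}
\item $\cP$ is a Gaussian Hilbert space, and every element of $\mathcal H_m$ is
$\sigma(\cP)$-measurable. The limit of $\sL$ is the second quantization of the operator
equal to $m$ on $\cP_m$.
\item Each $G\in\cP$ has a representative $G_n$ such that $\nabla\sL^{-1}G_n$ is within
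$o(1)$ in $L^2$ of a slow field $V_G$. If $\E(|f_n|^2+|\nabla f_n|^2)\le C$, the limit $f$
is $\sigma(\cP)$-measurable and has a square integrable Malliavin derivative $\partial f$
with respect to $\cP$. It satisfies
$\partial_Gf=\E[\lim\langle V_G,\nabla f_n\rangle\mid\sigma(\cP)]$.
\end{enumerate}
\end{lem}
\pf
Let $G\in\mathcal H_m$ have symmetric kernels $N$. It belongs to $\cP_m$ exactly when every
nontrivial flattening of $N$ has operator norm tending to zero. In that case, the
contractions $N\otimes_rN$ tend to zero for $0<r<m$.

As in \cite{NPR}, expand $\E\operatorname{tr}(\nabla^2G_n)^4$ as a sum of complete
contractions of four copies of $N$ along connected graphs without loops. In each graph,
two copies share $r$ indices with $0<r<m$. So each term is at most
$C\|N\otimes_rN\|\,\|N\|^2$, and $\E\|\nabla^2G_n\|_\op^4\to0$.

For $G,G'\in\cP$ of finite degree, the Poincar\'e inequality and hypercontractivity now give
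$\langle\nabla\sL^{-1}G_n,\nabla G'_n\rangle\to\E GG'$. Hence, for any polynomial $b$ in
such variables, integration by parts gives
\[
\E[Gbf]=\E[(\partial_Gb)f]+\lim\E[b\,\langle\nabla\sL^{-1}G_n,\nabla f_n\rangle].
\]
Taking $f=1$ shows that these variables are jointly Gaussian. The chain rule for $\sL$
identifies its limit on polynomials in them. The space $\mathcal H_m$ is spanned by
$\cP_m$ and the projections of products of lower degree. Such a projection differs from
the product by terms of lower degree. Induction proves measurability.

The operators $\nabla\sL^{-1}$ and $\nabla^2\sL^{-1}$ are contractions on centered $L^2$.
A diagonal argument therefore gives, for every $G\in\cP$, a representative with
$\E\|\nabla^2\sL^{-1}G_n\|_\op^2\to0$. The variance of $|\nabla\sL^{-1}G_n|$ then tends to
zero. Projecting the field onto a large fixed ball gives $V_G$.

Finally, a gradient bound gives $\sum_mm\|f_m\|_2^2\le C$ for the chaos components of $f$.
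This proves measurability and the bound on $\partial f$. The displayed identity identifies
$\partial_Gf$.
\fin

\section{Proof of Proposition \ref{cavity}}
Rescale the real Gaussian coordinates to have variance one; this changes only constants.
Write (\ref{obs}) as $Y=\Phi(\xi)+W$, and put $X=(\xi,W)$. The map $X\mapsto Y$ is
Lipschitz, uniformly in $n$. Realize $\cC_t$ by $Y(t)=t\Phi+B(t)$, where $B$ is a Brownian
motion with $B(1)=W$. We use the same symbols for the limit $\sigma$-fields, and put
$\cC_+=\bigcap_{t>1}\cC_t$.

Write $Z=Z_j$ and $R=Z-M$. Regularity implies $\E[R\mid\cC_+]=0$ in the limit. At finite
$n$,
\begin{align}\label{cov}
e'(t)\ge\E\big|\operatorname{Cov}(Z,\Phi\mid\cC_t)\big|^2,\qquad
\nabla_YM=\operatorname{Cov}(Z,\Phi\mid\cC_1).
\end{align}
So $M$ and $Z$ have gradients bounded in $L^2$.

A \emph{site} is a sequence of time indices $k$, or of frequencies $i\ne j$, taken modulo
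the ultrafilter. Its variables are $(S,W)=(\xi_k,W_k^{\rm time})$ or $(Z_i,W_i)$. The chaos
kernels of each $Z_i$ are block diagonal, with blocks of size $O(n^{-1/2})$. Hence the real
coordinates of $Z$ and of all site variables belong to $\cP$. Different sites are
orthogonal. Let $\cD\subset\cP$ be the orthogonal complement of all site variables.

The model has two symmetries: a common rotation of all complex variables, and a cyclic
shift in time. Under them, $Z,M$ and $R$ transform by one character $\chi_j$. The variables
of a frequency site $i$ transform by $1$, $\chi_i$ or $\bar\chi_i$, and all of these differ
from $\chi_j$. Moreover, a function transforming by $\chi_j$, with gradient bounded in
$L^2$, has mean square derivative $O(1/n)$ at each time site. So its limit depends on no
time site. In particular,
\begin{align}\label{perp}
R\text{ is orthogonal to all site variables.}
\end{align}

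A \emph{test function} is a sequence $f(Y)$ such that
\begin{align}\label{test}
\sup\|\nabla^kf\|\le C^{k+1}\sqrt{k!}\qquad(k\ge0).
\end{align}
If $t<1$ and $f_0$ is bounded, then $\E[f_0(Y(t))\mid Y]$ is a test function. Indeed,
$Y(t)-tY$ is independent Gaussian noise. The chain rule also shows that a test function has
a bounded Hessian in $X$. In that calculation, the terms involving $D^2\phi_i$ and
$D^2\psi$ are block diagonal in frequency or in time, up to bounded factors, and have norm
$O(|\nabla f|)$. Thus $\|\sL f\|_2\le C$.

\subsection{Translations}
\begin{lem}\label{visible}
If $U$ is slow and $w(Y)$ is a uniformly bounded vector in the same space, then
$\lim\langle U,w\rangle$ is $\cC_+$-measurable.
\end{lem}
\pf
Fix $\epsilon>0$. The increments of $Y(t)$ after time $1$ give independent noisy
observations of $\Phi$. Hence they give noisy observations of $\xi$ and of $W=Y-\Phi$. For
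all sufficiently small $a>0$, we can therefore construct a $\cC_{1+\epsilon}$-measurable
vector $X_a=aX+\sqrt{1-a^2}X'$, with $X'$ an independent copy of $X$.

Given $X$, the variable $\langle U(X_a),w\rangle$ has mean $\sum_ma^m\langle U_m,w\rangle$,
where the $U_m$ are the chaos components of $U$. By the Poincar\'e inequality, its expected
conditional variance is at most $C\E\|DU\|_\op^2\to0$. So the limiting power series is
$\cC_{1+\epsilon}$-measurable for all small $a$, and hence so is each coefficient. Finally,
$\sum_{m>l}\|U_m\|_2^2\le C/l$, so we may sum the coefficients.
\fin

\begin{lem}\label{translate}
Let $f$ be a test function. Let $G\in\cP$ be orthogonal to $S$ at every time site, and at
every frequency site whose observation $f$ uses. Then all derivatives $\partial_G^kf$, and
all translates of $f$ in the direction $G$, are $\cC_+$-measurable.
\end{lem}
\pf
Put $V=V_G$. We have $\E V=\E[XG_n]+o(1)$. By the hypothesis and (\ref{sup}),
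$\max_k|V_{\xi_k}|\to0$ in $L^2$.

Let $b_i$ be the derivative of $Z_i$ along $V$. The vector $b$ is the Fourier transform of
$(D\psi(\xi_k)V_{\xi_k})_k$. Therefore
\[
\|Db\|_\op\le C\big(\|DV\|_\op+\max_k|V_{\xi_k}|\big),\qquad
\|Db\|\le C(\|DV\|+|V|),
\]
and $b$ is slow. Also $\E b_i=\E[Z_iG_n]+o(1)$, uniformly in $i$. So (\ref{sup}) gives
$\max|b_i|\to0$ over the frequencies used by $f$. The same calculation now shows that
$U=DY\cdot V$, restricted to the observations used by $f$, is slow.

Put $f_k=\langle\nabla^kf(Y),U^{\otimes k}\rangle$. Its gradient is bounded in $L^2$, and
$\langle V,\nabla f_k\rangle=f_{k+1}+o(1)$ because $\|DU\|_\op\to0$. By Lemma \ref{gauss},
$\partial_G^kf=\lim f_k$. This is $\cC_+$-measurable by Lemma \ref{visible}. By
(\ref{test}), the Taylor series in the direction $G$ converges everywhere, which gives the
claim for translates.
\fin

\subsection{Rotations}
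We show that the real and imaginary parts of $M$ belong to $\cP$. Truncate the modulus of
$\E[Z\mid\cC_t]$ for some $t<1$, and take the conditional expectation given $Y$. This gives
a test function $f$ transforming by $\chi_j$. By regularity, such functions approximate $M$
in $L^2$. Fix one of them.

The variables $f,M,Z$ depend on a separable subspace of $\cP$, and on no time site. The
rotation generator $\Omega$ preserves $\cD$ and every $\cP_m$. On $\cP_m$, its eigenvalues
are $il$ with integer $|l|\le m$. So we can write $f,M,Z$ as functions of countably many
independent blocks $B_1,B_2,\dots$ of two kinds:
\begin{itemize}
\item standard Gaussian coordinates of a rotation invariant subspace of $\cD$, of dimension
one or two;
\item the pair $(Z_i,Y_i)$ at a frequency site.
\end{itemize}
Each block has a positive density. The density ratio under a translation has all moments.
Rotations act linearly on $B_a$, with generator $\Omega_a$.

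For every finitely supported $\tau$, the translate $f(B+\tau)$ is $\cC_+$-measurable. To
see this, let $I$ be the set of sites meeting the support of $\tau$, and freeze $Y_I=y$ in
$f$. The result is a test function that does not use $I$ and is Lipschitz in $y$. It does
not depend on $W_I$, and $Y_I$ has a positive density given the other coordinates. So it is
a version of $f(B)$ with $Y_I=y$. Lemma \ref{translate} allows us to translate it in the
$\cD$-coordinates and in $Z_I$. Then substitute the translated value of $Y_I$ for $y$.

Let $\cY\subset\cC_+$ be generated by these translates and by the $Y_i$. The derivatives of
the translates are $\cY$-measurable too. Put $v_a=\E[\bar RB_a\mid\cY]$. We claim that
\begin{align}\label{l2}
\sum_a\E|v_a|^2<\infty .
\end{align}
For a block in $\cD$, integrate by parts against polynomials in the translates and their
conjugates, multiplied by bounded functions of the $Y_i$. The derivatives of these functions
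are orthogonal to $R$. Hence $v_a=\E[\nabla_a\bar R\mid\cY]$, and these terms are square
summable by Lemma \ref{gauss}.

At a site, the $Y_i$-component of $v_a$ vanishes. For the $Z_i$-components, choose
$t_n\in[1+\epsilon/2,1+\epsilon]$ with $e'(t_n)\le2K$. Since $\Phi$ contains
$c\,\psi(\xi_k)$ for every $k$, (\ref{cov}) and Parseval's theorem give
\[
\sum_i\E\big|\operatorname{Cov}(\bar Z,Z_i\mid\cC_{t_n})\big|^2\le CK/\delta^2,
\]
where $Z_i$ is viewed as a real vector. Condition on $\cY$ and let $\epsilon\to0$, for
finitely many sites at a time. Since $\E|\E[Z\mid\cC_{t_n}]-M|^2\le K\epsilon$, this proves
(\ref{l2}).

We know that $\|\sL f\|_2<\infty$ and that $|\Omega|\le m$ on $\cP_m$. By Lemma \ref{gauss},
$f$ is in the domain of the second quantization of $|\Omega|$. Expanding in complex Hermite
polynomials of the Gaussian blocks therefore gives
\begin{align}\label{ward}
\sum_a\langle\Omega_aB_a,\nabla_af\rangle=if\quad\text{in }L^2,\qquad
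\sum_a\E|\Omega_a\nabla_af|^2<\infty .
\end{align}
The brackets here are bilinear. Passing from $(Z_i,W_i)$ to $(Z_i,Y_i)$ preserves both
statements, because $\phi_i$ is Lipschitz and respects rotations.

Translate the first identity by $\tau$. By H\"older's inequality it still converges in
$L^{3/2}$. Multiply it by $\bar R$, which has all moments, and condition on $\cY$. Every
$\cY$-measurable term disappears, leaving
\[
\sum_a\langle\Omega_av_a,\nabla_af(B+\tau)\rangle=0\quad\text{almost surely.}
\]
By Fubini's theorem, we may replace the first $l$ blocks in the argument of $\nabla f$ by
almost any values. Integrating these values against the law of the blocks gives
\[
\sum_a\big\langle\Omega_av_a,\E[\nabla_af\mid B_{l+1},B_{l+2},\dots]\big\rangle=0 .
\]
Take expectations and let $l\to\infty$. By (\ref{l2}), (\ref{ward}), reverse martingale
convergence and the zero--one law,
\[
\sum_a\big\langle\Omega_a\E[\bar RB_a],\E\nabla_af\big\rangle=0 .
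\]

The site blocks contribute zero by (\ref{perp}). For the other blocks,
$\E\nabla_af=\E[fB_a]$. Thus $R$ is orthogonal to the rotation derivative of the projection
of $f$ onto $\cD\otimes\mathbb C$. That derivative is $i$ times the projection. By
(\ref{perp}), $R$ is then orthogonal to $\Pi f$, where $\Pi$ is the projection onto
$\cP\otimes\mathbb C$.

Letting $f\to M$ gives $R\perp\Pi M$. Also $R\perp M$ and $\Pi Z=Z$. Hence
\[
0=\E\big[\bar R\,(M-\Pi M)\big]=-\E|M-\Pi M|^2 .
\]

\subsection{Independence}
We have shown that $M$ and $R$ are Gaussian in the limit. They are circular by symmetry, and
their variances are $1-u$ and $u$.

Let $G=\langle\zeta_l,R\rangle$. By (\ref{perp}), Lemma \ref{translate} applies to $G$ and
every test function $f$. Since $\E[G\mid\cC_+]=0$,
\[
\E\,\partial_G^{k+1}f=\E[G\,\partial_G^kf]=0\qquad(k\ge0).
\]
So $f$ is orthogonal to every nonconstant Hermite polynomial in $G$. In particular,
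$\E[e^{iG}\bar f]=\E e^{iG}\,\E\bar f$.

For $t<1$, choose
\[
f=\E\Big[e^{-i\langle\zeta_l,\E[Z\mid\cC_t]\rangle}\,
\E[e^{i\langle\zeta_l,Z\rangle}\mid\cC_t]\ \Big|\ Y\Big].
\]
By regularity, $f\to\E[e^{iG}\mid\cC_1]$ in $L^2$ as $t\uparrow1$. Hence
$\E[e^{iG}\mid\cC_1]$ has variance zero. The points $\zeta_l$ are dense, so the conditional
law of $R$ converges weakly in probability to its unconditional Gaussian limit. The fourth
moments of $R$ are bounded, which gives convergence in mean square Wasserstein distance.
Since the ultrafilter was arbitrary, Proposition \ref{cavity} follows.
\fin

\end{document}
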